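# A GENETIC ALGORITHM SOLVES THE RANDOM MULTIDIMENSIONAL KNAPSACK PROBLEM IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

We study 0–1 knapsack problems with a fixed number of constraints, independent uniform $[0,1]$ coefficients, and capacities proportional to the number of variables. We prove that on almost all instances a general-purpose genetic algorithm finds the exact optimum in polynomial expected time, from every initial population. The algorithm uses a sufficiently large polynomial population without duplicates, multi-parent recombination and bitwise mutation. Without recombination, there are initial populations from which it needs superpolynomial time. The main tool is a rounding theorem that holds simultaneously for all fractional solutions whose entropy is a large enough multiple of $\log n$.

## 1. Introduction.

Our subject is the integer program IP:

$$\text{(1.1)}\qquad \text{Maximise } p\cdot x\quad\text{subject to}\quad Wx\le b,\quad x\in\{0,1\}^n,$$

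where $W$ is an $m\times n$ matrix with columns $w_1,\dots,w_n$. We use the random model of Dyer and Frieze [9]. The number $m$ is fixed, the entries of $p$ and $W$ are independent and uniform on $[0,1]$, and

$$\text{(1.2)}\qquad b_i=\beta_in,\qquad 0<\beta_i<1/2\ \text{ fixed},\qquad \beta=\min_i\beta_i .$$

Let $v_{\rm IP}$ and $v_{\rm LP}$ be the values of IP and of its linear relaxation LP. The optimum $x^*$ of IP is unique with probability 1.

Extending work of Lueker [13] and Goldberg and Marchetti-Spaccamela [10], Dyer and Frieze showed that $v_{\rm LP}-v_{\rm IP}$ is typically $O(\log^2n/n)$, and deduced that IP can usually be solved in polynomial time. Polynomial bounds are now also known for dynamic programming (Beier and Vöcking [3]) and for branch-and-bound (Dey, Dubey and Molinaro [7]; see [4], [5] for other distributions). All of these methods work directly with the coefficients.

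In practice the problem is often given to heuristics instead, and the genetic algorithm of Chu and Beasley [6] made it a standard test for them. The theory here is much weaker. Recombination is known to help on specially built functions [12], on shortest paths [8], on the Ising model on trees [16] and on parameterised closest string [17]. Witt [18] gave average-case approximation bounds for mutation on the partition problem. Algorithms that keep one solution for each total weight can imitate knapsack dynamic programming [14]. We know of no polynomial bound for solving (1.1) exactly by a search heuristic that selects on objective value alone. The purpose of this paper is to prove one.

Our first result concerns randomised rounding [15]. A *sample* from $y\in[0,1]^n$ is a 0–1 vector $Y$ with independent components and $\Pr(Y_j=1)=y_j$. Its entropy is $H(y)=\sum_jh(y_j)$, where $h(t)=-t\log t-(1-t)\log(1-t)$.

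**THEOREM 1.1.** *There are constants $k,a_1,a_2$, depending only on $m$ and $\beta$, such that with probability $1-O(1/n)$ the instance has the following property. Let $y$ be any feasible solution of LP with $H(y)\ge a_1\log n$. Then, with probability at least $n^{-a_2}$, a sample from $y$ can be changed in at most $k$ components to give a feasible solution of IP of value at least $p\cdot y+1/n$.*

The rounding arguments of [9], [13] and [5] use items chosen so that their weights are still random. Here $y$ may depend on the instance in any way, which is what the analysis of an adaptive search requires.

Our second and main result concerns the following algorithm. Its state is a nonempty set $P$ of at most $\mu$ feasible solutions of IP, for example $P=\{0\}$ at the start.

**Algorithm GA($\mu$).** Repeat:

(1) Choose $z$ uniformly from $P$.

(2) With probability $1/2$ put $Y=z$. Otherwise *recombine*: independently for each $j$, copy $Y_j$ from $z$ with probability $1/2$, and otherwise from a freshly drawn uniform member of $P$.

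(3) *Mutate*: flip each bit of $Y$ independently with probability $1/n$, giving a child $x$.

(4) If $x$ is feasible and not in $P$, add it to $P$. If now $|P|>\mu$, delete a member of least value.

Step 2 is the panmictic discrete recombination of evolution strategies [1]. Rejection of duplicates and deletion of the worst member are also used in [6]. The algorithm only tests feasibility and compares values. It has no dual prices and no repair operator.

**THEOREM 1.2.** *There is $a_3=a_3(m,\beta)$ such that for each fixed $a\ge a_3$ there is $D=D(a,m,\beta)$ with the following property. With probability $1-O(1/n)$ the instance is such that, from every initial population, GA($\lceil n^a\rceil$) finds $x^*$ in an expected number $O(n^D)$ of iterations.*

Recombination cannot be dropped from this statement. By the *Metropolis algorithm* at temperature $T>0$ we mean the chain on feasible solutions that proposes a child by Step 3, rejects it if it is infeasible, and otherwise accepts a change $\Delta$ in value with probability $\min(1,e^{\Delta/T})$.

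**THEOREM 1.3.** *With probability $1-o(1)$, each of the following has an initial state from which its expected time to find $x^*$ is $n^{\Omega(\log n/\log\log n)}$:*

(i) *GA($\mu$) with $Y=z$ always in Step 2, for every $\mu\le n^{\log n}-1$;*

(ii) *the Metropolis algorithm, at every constant temperature (which may depend on the instance).*

Our exponents are large, and we do not claim that GA competes with branch-and-bound. The proof of Theorem 1.2 does not cover two-parent crossover. Theorem 1.3 concerns the worst initial state, not a random one.

## 2. Preliminaries.

Throughout, $n$ is large and, unless stated otherwise, implied constants depend only on $m$ and $\beta$. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm. Unit vectors are Euclidean.

We often use the following standard facts. If a box is cut by $r$ linear equations or inequalities, then at most $r$ coordinates lie strictly between their bounds at a vertex of the resulting polytope, and at most $r+1$ along an edge. The graph of a polytope is connected.

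Our first lemma is proved in the appendix. For sums with random signs it is due to Beck [2].

**LEMMA 2.1.** *For each $d$ there are $\rho,c>0$ such that independent mean-zero random vectors $Z_1,\dots,Z_\ell\in[-1,1]^d$ satisfy $\Pr(\|\sum Z_j\|\le\rho)\ge c\,\ell^{-d/2}$.*

From now on $d=m+3$ and $\rho=\rho(d)$. We also fix

$$\text{(2.1)}\qquad \rho_1=2m+4\rho+8,\qquad B=2d+14,\qquad \kappa=\big\lceil\max\{40(B+2d+1)+1,\ 20(\rho_1+1)/\beta\}\big\rceil .$$

Let $y^0$ be an optimal basic solution of LP, let $x^0$ be $y^0$ rounded down, and let $u\ge0$ be an optimal dual vector. Put $\bar p_j=p_j-u\cdot w_j$, $c_j=|\bar p_j|$ and $\epsilon_j=1-2x^0_j$. For $y\in[0,1]^n$ let

$$\omega_j(y)=|y_j-x_j^0|,\qquad f(y)=\sum_j\omega_j(y),\qquad c(y)=\sum_jc_j\omega_j(y)=\bar p\cdot(x^0-y).$$

Duality gives $u\cdot(b-Wy^0)=0$ and, for all $y\in[0,1]^n$,

$$\text{(2.2)}\qquad v_{\rm LP}-p\cdot y=c(y)+u\cdot(b-Wy).$$

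Except with exponentially small probability,

$$\text{(2.3)}\qquad (1-2\beta)/2\le|u|\le1/\beta .$$

The upper bound holds because $u\cdot b\le v_{\rm LP}\le n$. If the lower bound failed, $y^0$ would contain every item with $p_j>(1-2\beta)/2$. These items have total weight about $(1+2\beta)n/4>\beta n$ in each row.

Put $Q=n^4$ and $g_j=\lfloor Qw_j\rfloor$, and let $\Lambda$ be the set of integer points in $[\beta Q/4,\beta Q/2-1]^m$. For $\theta\in[0,1]^m$ and a set $I$ of items, let $\hat I(\theta)$ be the average of $e^{2\pi i\theta\cdot g_j}$ over $j\in I$. Let $\hat\Lambda(\theta)$ be the average of $e^{2\pi i\theta\cdot g}$ over $g\in\Lambda$.

For an integer $N$ with $\log^2n\le N\le n^3$, an *$N$-list* is a sequence $(j_1,\pi_1),\dots,(j_\ell,\pi_\ell)$. Here the $j_i$ are distinct items with $c_{j_i}\le N/n$, and the $\pi_i\in(0,1)$ are multiples of $N^{-2}$. Take independent bits $Y_i$ with means $\pi_i$, and let

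$$S_i=Y_1g_{j_1}+\dots+Y_ig_{j_i},\qquad \mathcal H_i=\{s:\Pr(S_i=s)\ge N^{d+12}Q^{-m}\}.$$

Position $i$ is *ambiguous* if $g=g_{j_i}$ satisfies

$$\text{(2.4)}\qquad \Pr(S_{i-1}+g\in\mathcal H_{i-1})+\Pr(S_{i-1}-g\in\mathcal H_{i-1})>N^{-d-2}.$$

These probabilities refer to the $Y_i$, with the instance held fixed.

**LEMMA 2.2.** *There is a constant $A\ge1$ such that the following hold with probability $1-O(1/n)$.*

(a) *For all $\tau\ge0$, at most $A(n\tau+\log n)$ items have $c_j\le\tau$.*

(b) *Let $\tau_1=\log^{1.3}n/n$. For every unit vector $e\in R^{m+1}$, fewer than $\frac12\log n$ items have both $c_j\le\tau_1$ and $|e\cdot(w_j,\bar p_j/\tau_1)|\le\log^{-0.4}n$.*

(c) *For every integer $M$ with $A\log n\le M\le n/A$, there are disjoint sets $I_1,\dots,I_{2\kappa}$ of $M$ items each, all with $c_j\le AM/n$. On $I_i$ we have $x^0_j=0$ if $i$ is odd and $x_j^0=1$ if $i$ is even. Moreover,*

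$$\text{(2.5a)}\qquad \sum_{j\in I_1\cup I_2}\max(0,\epsilon_j\,e\cdot w_j)\ge M/A\quad\text{for every unit vector }e,$$

$$\text{(2.5b)}\qquad |\hat I_i(\theta)-\hat\Lambda(\theta)|\le M^{-1/40}\quad\text{for all }i,\theta,\text{ provided }M\ge\log^{1.1}n .$$

(d) *For all $N$ and $\ell$, every $N$-list of length $\ell$ has at most $\ell/2+\log n$ ambiguous positions.*

**PROOF.** Let $\mathcal U$ be the set of nonnegative $u'\in n^{-2}Z^m$ with $(1-2\beta)/4\le|u'|\le1/\beta$. It has polynomial size, and by (2.3) it has a member within $m/n^2$ of $u$. We argue for a fixed $u'\in\mathcal U$, with $p_j'=p_j-u'\cdot w_j$ in place of $\bar p_j$, and then take a union bound. The tail estimates are those of Hoeffding [11].

(a) The number of $j$ with $|p'_j|\le\tau$ is binomial with mean at most $2n\tau$. It suffices to treat multiples of $1/n$ up to 1.

(b) Double both thresholds, and take $e$ from a $1/n$-net. The expected number of items counted is $O(\log^{0.9}n)$. So the probability of $\frac12\log n$ or more is at most $(O(\log^{-0.1}n))^{\frac12\log n}$, which is superpolynomially small.

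(c) Put $\tau=2MQ^m/(n|\Lambda|)$, where $|\Lambda|$ is the size of $\Lambda$. Let class $i$ consist of the items with $g_j\in\Lambda$ and $(-1)^ip'_j\in(i\tau,(i+1)\tau]$. When $g_j\in\Lambda$ we have $\beta(1-2\beta)/16\le u'\cdot w_j\le1/2$. So for $A$ large these ranges of $p_j$ lie inside $[0,1]$.

Each class therefore has binomial size with mean $2M$. Given the classes, the weights of their members are independent and uniform on the box $\{w:\lfloor Qw\rfloor\in\Lambda\}$. Let $I_i$ be the first $M$ members of class $i$.

The sum in (2.5a) has mean $M\,E|e\cdot w|=\Omega(M)$. Using a net of constant size, (2.5a) fails with probability $e^{-\Omega(M)}$. For fixed $\theta$, (2.5b) with half the stated error fails with probability $e^{-\Omega(M^{0.95})}$, which is superpolynomially small. A net of mesh $n^{-5}$ then covers all $\theta$.

(d) The left side of (2.4), summed over all $g\in Z^m$, equals $2|\mathcal H_{i-1}|\le2Q^mN^{-d-12}$. So, given the earlier entries, at most $2Q^mN^{-10}$ values of $g$ make position $i$ ambiguous. Also $\Pr(|p'_j|\le2N/n\mid w_j)\le4N/n$. Sum over the indices, the $\pi_i$ and the set of ambiguous positions, exposing the items in list order. The probability that a violating list of length $\ell$ exists is at most

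$$n^\ell N^{2\ell}2^\ell(4N/n)^\ell(2N^{-10})^{\ell/2+\log n}\le N^{-\ell-9\log n}.\qquad∎$$

In the rest of this section and in §§3 and 4 we fix an instance satisfying (2.3) and Lemma 2.2.

For all real $s$ we have $h(\omega)\le s\omega+e^{-s}$. Also (a) gives $\sum_je^{-\theta c_j}\le A(n/\theta+\log n)$ for $\theta>0$. Taking first $s=\theta c_j-1$ with $\theta=\sqrt{n/c(y)}$, and then $s=\log n$, we obtain

$$\text{(2.6a)}\qquad f(y)+H(y)\le4A\big(\sqrt{n\,c(y)}+\log n\big),$$

$$\text{(2.6b)}\qquad \sum_{j\in Z}h(y_j)\le1+\log n\sum_{j\in Z}\omega_j(y)\quad\text{for every set }Z .$$

Bounds like (2.6a) appear in [10] and [4]. Our last lemma moves the total weight by a prescribed amount at small cost.

**LEMMA 2.3.** *Let $\log n\le F\le\log^3n$ and $0<\eta\le1$. Let $X$ be a set of at most $4F$ items, let $\alpha_j\in[\frac12,1]$ for $j\notin X$, and let $v\in R^m$ with $\|v\|\le\eta F$. Then there is $\lambda\in[0,1]^n$, supported on items outside $X$ with $c_j=O(F/n)$, such that*

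$$\sum_j\lambda_j\alpha_j\epsilon_jw_j=v,\qquad\sum_j\lambda_j=O(\eta F),$$

*and at most $m$ of the $\lambda_j$ are fractional.*

**PROOF.** Apply (c) with $M=\lceil6A\sqrt mF\rceil$, and use the items of $(I_1\cup I_2)\setminus X$. By (2.5a), the convex set of attainable sums has support function at least $\frac12(M/A-4F\sqrt m)\ge\sqrt mF$ in every unit direction. It therefore contains $v/\eta$. Scaling by $\eta$ gives a solution with $\sum\lambda_j\le2\eta M$. Now take a basic solution minimising $\sum\lambda_j$. ∎

## 3. Proof of Theorem 1.1.

The plan is as follows. By Lemma 2.1, the total weight of a sample lands within $O(1)$ of its mean reasonably often. We show that this weight is also well spread on the scale $1/Q$, however the entropy is placed. A bounded number of flips among cheap items can then hit the target weight almost exactly. A small improvement, made beforehand, pays for these flips.

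**LEMMA 3.1.** *There is a constant $a_0$ with the following property. Let $J$ be the set of items of an $N$-list, with probabilities $\pi_j$ satisfying $\sum_Jh(\pi_j)\ge a_0\log n$. Let $V_j\in[-1,1]^{m+2}$ for $j\in J$, and put $S=\sum_JY_jg_j$. Then there is an event $\mathcal F$ of probability at least $N^{-d}$ on which $\|\sum_J(Y_j-\pi_j)V_j\|\le\rho$, and such that*

$$\text{(3.1)}\qquad \Pr(\mathcal F,\ S=s)\le N^BQ^{-m}\quad\text{for all }s .$$

**PROOF.** Order the list by decreasing $h(\pi_j)$. Its length $\ell$ is at most $2AN$. Apply Lemma 2.2(d) to every initial segment and sum by parts. This shows that the unambiguous positions carry entropy at least $(a_0/2-1)\log n$.

Put $\tilde\pi_i=\min(\pi_i,1-\pi_i)$. Let $U$ be the sum of $\log(1/\tilde\pi_i)$ over the unambiguous positions at which $Y_i$ takes its less likely value (ties broken arbitrarily). Each term is at most $2\log N$, and $EU\ge(a_0/4-1)\log n$. Apply Lemma 2.1 to the $V_j$, with $U/(2\log N)$ as one further coordinate. We get an event $\mathcal E$ of probability at least $2N^{-d}$ on which the required norm bound holds and

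$$\text{(3.2)}\qquad U\ge(a_0/4-1-6\rho)\log n .$$

Call $s$ *popular* if $\Pr(S=s)>N^BQ^{-m}$. Let $\mathcal F$ be the event that $\mathcal E$ occurs and $S$ is not popular. Then (3.1) holds, and it remains to show that $\Pr(\mathcal E,\ S\text{ popular})\le N^{-d}$.

There are at most $Q^mN^{-B}$ popular values. Conditioning on $S-S_i$ gives

$$\Pr(S\text{ popular},\ S_i\notin\mathcal H_i)\le Q^mN^{-B}\cdot N^{d+12}Q^{-m}=N^{-d-2}.$$

So, outside an event of probability $2\ell N^{-d-2}$, a popular $S$ implies two things. First, $S_{i-1}\in\mathcal H_{i-1}$ for all $i$. Second, $S_{i-1}\pm g_{j_i}\notin\mathcal H_{i-1}$ for all unambiguous $i$. Hence, at an unambiguous position,

$$Y_i=0\quad\text{if and only if}\quad S_i\in\mathcal H_{i-1}.$$

Working backwards from $i=\ell$, we can therefore recover the whole outcome from $S$ and the bits in the ambiguous positions.

An outcome has probability at most $e^{-U}$ times the probability of its ambiguous bits, and $S$ takes at most $(nQ)^m$ values. By (3.2), the recoverable outcomes in $\mathcal E$ have total probability at most $N^{-d-2}$ if $a_0$ is large. Finally $(2\ell+1)N^{-d-2}\le N^{-d}$. ∎

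Theorem 1.1 is the case $\pi=y$ of the next lemma.

**LEMMA 3.2.** *There are constants $k,a_1,a_2$ with the following property. Let $y$ be feasible for LP, and let $\pi\in[0,1]^n$ satisfy*

$$\|W(\pi-y)\|\le m+2,\qquad c(\pi)\le c(y),\qquad H(\pi)\ge a_1\log n .$$

*Then, with probability at least $n^{-a_2}$, a sample from $\pi$ is within distance $k$ of a feasible solution $x$ of IP with $p\cdot x\ge p\cdot y+1/n$.*

**PROOF.** We shall modify $\pi$ in two ways. In each case the conclusion for the new vector implies the conclusion for the old one, with larger $k$ and $a_2$.

To *reset* a set $Z$ with $\sum_Z\omega_j(\pi)=O(1)$ is to replace $\pi_j$ by $x^0_j$ on $Z$. With probability at least $1/2$, independently of its other components, an old sample differs from $x^0$ in only $O(1)$ places of $Z$. These can be flipped.

To *tilt* is to change $\pi$ so that no outcome becomes more likely by more than a polynomial factor.

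By (2.6b) a reset loses $O(\log n)$ entropy, and so will our tilts. We choose $a_1$ last. Thus we may assume throughout that $H(\pi)/\log n$, and hence by (2.6b) also $f(\pi)$, exceeds any constant we need.

We keep a target $t\le b$ and follow the quantity $G=c(\pi)+u\cdot(b-t)$. Initially $t=Wy$ and $G=\gamma$, where $\gamma\le v_{\rm LP}-p\cdot y\le n$ by (2.2). Put

$$\phi=\max(\sqrt{n\gamma},\ \log^{1.1}n).$$

By (2.6a), $f(\pi)\le8A\phi$ as long as $c(\pi)\le\gamma$.

*Stage 1.* For a constant $K$ to be fixed below, we lower $G$ by at least $K\phi/n$ while keeping $\|W\pi-t\|\le2m+4$.

Suppose first that $\phi=\sqrt{n\gamma}$. Let $s=8AK/f(\pi)\le1$, and take a vertex $\lambda$ of

$$\Big\{\lambda\in[0,1]^n:\ \sum_j(\lambda_j-s)\,\omega_j(\pi)\,(\epsilon_jw_j,c_j,1)=0\Big\}.$$

Reset $Z=\{j:\lambda_j>0\}$, for which $\sum_Z\omega_j\le8AK+m+2$. Replace $t$ by $(1-s)t+sWy^0$. The new $W\pi$ is within $m+2$ of the old $(1-s)W\pi+sWx^0$, which gives the bound on $\|W\pi-t\|$. Also $G$ falls by at least $s\gamma\ge K\phi/n$.

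Otherwise $c(\pi)<\log^{2.2}n/n$. Use $h(\omega)\le\theta c_j\omega+e^{-\theta c_j}$ with $\theta=n/\log^{1.2}n$. The items with $c_j>\tau_1$ then carry entropy at most $\log n+o(1)$. There are $O(\log^{1.3}n)$ other items, and those among them with $\min(\pi_j,1-\pi_j)<\log^{-0.4}n$ carry entropy $o(\log n)$. So there is a set $I$ of $\lceil\log n\rceil$ items with $c_j\le\tau_1$ and $\min(\pi_j,1-\pi_j)\ge\log^{-0.4}n$.

By Lemma 2.2(b), the sums $\sum_I\xi_j(w_j,\bar p_j/\tau_1)$ with $|\xi_j|\le\frac12\log^{-0.4}n$ form a convex set whose support function is at least $\frac14\log^{0.2}n$ in every unit direction. Hence we can choose such a $\xi$ with $W\xi=0$ and $\bar p\cdot\xi=\log^{1.5}n/(4n)\ge K\phi/n$. Replace $\pi$ by $\pi+\xi$. This is a tilt, with factor at most $(3/2)^{|I|}$.

*Stage 2.* Order the items by decreasing $c_j$. Reset the shortest initial segment $Z$ with $\sum_Z\omega_j\ge2\rho+2$, and let $\tau$ be the least $c_j$ in $Z$. This lowers $G$ by at least $(2\rho+2)\tau$ and moves $W\pi$ by at most $2\rho+3$. Every remaining fractional component has $c_j\le\tau$, and $\tau>0$ by (2.6a). Put

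$$M=\big\lceil\max(K'\phi,\sqrt{n\tau})\big\rceil,\qquad N=M^2,$$

where the constant $K'\ge A$ is fixed in Stage 4.

Round each $\min(\pi_j,1-\pi_j)$ down to a multiple of $N^{-2}$. At most $2AN$ components change. So this is a tilt, and it alters $H(\pi)$ by $o(1)$ and $\pi$ by $o(1)$ in $\ell_1$.

*Stage 3.* Split the fractional components into two sets $J_1,J_2$, each of entropy at least $a_0\log n$. Apply Lemma 3.1 to each, with $V_j=(w_j,\bar p_j/\tau,\epsilon_j)$. We get independent events $\mathcal F_1,\mathcal F_2$. Their intersection $\mathcal F$ has probability at least $N^{-2d}$, and on $\mathcal F$ the sample $Y$ satisfies

$$\text{(3.3)}\qquad \|WY-t\|\le\rho_1,\qquad f(Y)\le9A\phi,\qquad c(Y)+u\cdot(b-t)\le\gamma-K\phi/n-\tau .$$

*Stage 4.* We show that, with probability $n^{-O(1)}$, $\mathcal F$ occurs and $O(1)$ flips turn $Y$ into a feasible $x$ with

$$\text{(3.4)}\qquad v_{\rm LP}-p\cdot x\le c(Y)+u\cdot(b-t)+K''M/n .$$

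Neither $K'$ nor $K''$ will depend on $K$. This will finish the proof. Indeed $K''M/n\le\max(K''(K'+1)\phi/n,\ \tau)$ for large $n$. So with $K=K''(K'+1)+1$, (3.3) and (3.4) give $v_{\rm LP}-p\cdot x\le\gamma-1/n$.

If $M>n/A$ we simply discard items. A violated row has a chosen item of weight at least $\beta$ in that row, so $O(1)$ deletions restore feasibility. By (2.2) and (3.3), (3.4) holds with an error term $O(1)=O(M/n)$.

Now let $M\le n/A$, and take the sets $I_i$ of Lemma 2.2(c). Choose $j_i$ uniformly from $I_i$, independently of each other and of $Y$. Let $\mathcal T$ be the event

$$\text{(3.5)}\qquad \sum_jY_jg_j+\sum_{i=1}^{2\kappa}(-1)^{i+1}g_{j_i}=\lfloor Qt\rfloor-(n,\dots,n).$$

Suppose that $\mathcal T$ occurs and that $Y_{j_i}=x^0_{j_i}$ for every $i$. Flipping these $2\kappa$ bits gives an $x$ with $t-(n+1)/Q\le Wx\le t$ componentwise, and $c(x)\le c(Y)+2\kappa AM/n$. So (3.4) holds, and we need only estimate the probability of this situation.

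Suppose for a moment that the $g_{j_i}$ were independent and uniform on $\Lambda$. In each coordinate $\Lambda$ has $r\ge\beta Q/5$ values. A difference of two such variables takes each integer in $[-r/2,r/2]$ with probability at least $1/(2r)$. A sum of $\kappa$ differences therefore takes each integer in $[-\kappa r/4,\kappa r/4]$ with probability $\Omega(1/Q)$. By (2.1), $\kappa r/4\ge(\rho_1+1)Q$. So (3.3) would give $\Pr(\mathcal F,\mathcal T)\ge c_0Q^{-m}\Pr(\mathcal F)$ for a constant $c_0>0$.

We compare the true probability with this one by Fourier inversion. Put $\delta=M^{-1/40}$. For $i=1,2$, let $\mathcal A_i\subseteq\mathcal F_i$ be any event determined by the bits in $J_i$, and let

$$\psi_i(\theta)=E\Big[\exp\Big(2\pi\sqrt{-1}\ \theta\cdot\sum_{j\in J_i}Y_jg_j\Big);\ \mathcal A_i\Big].$$

By (3.1), Parseval's identity and the Cauchy–Schwarz inequality,

$$\text{(3.6)}\qquad |\psi_1\psi_2|\le\Pr(\mathcal A_1\cap\mathcal A_2),\qquad\int|\psi_1\psi_2|\le N^BQ^{-m},\qquad\int|\hat\Lambda|^2=O(Q^{-m}).$$

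Expand the product of the $2\kappa$ transforms $\hat I_i(\pm\theta)$ using (2.5b). It differs from its uniform counterpart by $O(\delta|\hat\Lambda|^2+\delta^{2\kappa-1})$. Similarly, any product of $2\kappa-1$ of them is $O(|\hat\Lambda|^2+\delta^{2\kappa-2})$. By (2.1), $\delta^{2\kappa-2}N^B\le N^{-2d-1}=o(\Pr(\mathcal F))$. Thus (3.6) with $\mathcal A_i=\mathcal F_i$ gives

$$\Pr(\mathcal F,\mathcal T)\ge(c_0-o(1))Q^{-m}\Pr(\mathcal F).$$

For $j\in I_i$, the event $\mathcal F\cap\{Y_j\ne x_j^0\}$ also has the form $\mathcal A_1\cap\mathcal A_2$. Hence

$$\Pr(\mathcal F,\ \mathcal T,\ j_i=j,\ Y_j\ne x_j^0)=O(M^{-1}Q^{-m})\big(\Pr(\mathcal F,\ Y_j\ne x^0_j)+N^{-2d-1}\big).$$

Sum over $i$ and $j$, using $f(Y)\le9A\phi$. The total is $(O(1/K')+o(1))Q^{-m}\Pr(\mathcal F)$. For $K'$ large, the required situation therefore has probability at least $\frac12c_0Q^{-m}N^{-2d}=n^{-O(1)}$. ∎

**COROLLARY 3.3.** *We have $v_{\rm LP}-v_{\rm IP}=O(\log^2n/n)$. Also, at least $n^{\log n}$ feasible solutions have value $v_{\rm LP}-O(\log^4n/n)$.*

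**PROOF.** Let $r$ be an integer with $2a_1\log n\le r\le\log^3n$. Start from $x^0$, and set to $1/2$ some $r$ components with $c_j=O(r/n)$. These exist by Lemma 2.2(c). Use Lemma 2.3 on the other components to bring the total weight to $Wy^0$. The resulting $y$ is feasible for LP, with $H(y)\ge a_1\log n$ and $v_{\rm LP}-p\cdot y=O(r^2/n)$.

No outcome of a sample from $y$ has probability above $2^{-r}$. So Theorem 1.1 gives at least $\max(1,\ 2^rn^{-a_2}(n+1)^{-k})$ feasible solutions better than $y$. Take $r=\lceil2a_1\log n\rceil$ and $r=\lceil2\log^2n\rceil$. ∎

## 4. Proof of Theorem 1.2.

Let $\mu=\lceil n^a\rceil$. In this section implied constants may also depend on $a$, except where we say otherwise.

Suppose that $|P|<\mu$ and $x^*\notin P$. The feasible solutions are connected by single flips, so some member of $P$ has a feasible neighbour outside $P$. Thus $P$ grows with probability at least $1/(8\mu n)$ in each iteration.

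Once $|P|=\mu$, let $L$ be the least value in $P$. Call a feasible child $x$ *useful* if $x=x^*$, or if $x\notin P$ and $p\cdot x\ge L+1/n$. The sum of the values in $P$ never falls and is at most $\mu n$. So at most $\mu n^2$ useful children precede $x^*$, and the theorem follows from the next lemma.

**LEMMA 4.1.** *If $a\ge a_3$, there is $D'=D'(a,m,\beta)$ such that, for every population $P$ of size $\mu$, the child is useful with probability at least $n^{-D'}$.*

**PROOF.** Suppose that this fails for $P$. None of the exponents below depends on $D'$, and we shall reach a contradiction when $D'$ exceeds them all. The idea is that $P$ must already contain its likely good children. Applying this repeatedly leads either to $x^*$ or to more than $\mu$ members.

Let $q$ be the mean of the members of $P$, and put $\Gamma=v_{\rm LP}-L$. Then $q$ is feasible for LP, $p\cdot q\ge L$ and $c(q)\le\Gamma$. By subadditivity of entropy, $H(q)\ge\log\mu\ge a\log n$. For $a_3$ large, (2.6a) and Corollary 3.3 therefore give

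$$\text{(4.1)}\qquad \Gamma\ge\log^2n/n,\qquad\Gamma\ge2(v_{\rm LP}-v_{\rm IP}).$$

Let $\bar x$ be a 0–1 vector nearest to $q$. Put $\tilde q_j=|q_j-\bar x_j|$ and $V=\sum_j\tilde q_j$. Note that recombination with parent $z$ produces a sample from $(z+q)/2$. Also, mutation flips precisely a given set of $r$ bits with probability at least $n^{-r}/4$.

**Case 1: $V\ge2(a+a_2+k+1)\log n$.** Take any $z\in P$ and let $y=(z+q)/2$. Then $y$ is feasible for LP, $p\cdot y\ge L$ and $H(y)\ge H(q)/2$, so Theorem 1.1 applies. No outcome has probability above $e^{-V/2}$. The outcomes within distance $k$ of $P$ thus have total probability at most $\mu(n+1)^ke^{-V/2}=o(n^{-a_2})$. Hence the child is useful with probability $n^{-O(1)}$, a contradiction.

**Case 2: $V<2(a+a_2+k+1)\log n$.** Put $m'=m+2$ and $\ell=\lceil5(a+a_2+1)\log n\rceil$. Choose a constant $\zeta$ with $0<\zeta\le2^{-20}$ and

$$\text{(4.2)}\qquad (8\ell+1)m'h(\zeta)\le\log n .$$

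Call $j$ *rare* if $\tilde q_j<\zeta$, and *common* otherwise. There are $O(\log n)$ common items. Let $R_1$ be the set of rare $j$ with $x^*_j\ne\bar x_j$. These are the bits of $x^*$ that recombination may have difficulty supplying. Call $R_1$ *small* if it has fewer than $8m'\ell$ elements, and *large* otherwise.

*(i) A destination.* Let $\eta\in(0,\frac12]$ be a small constant. Put $y^\dagger_j=x^*_j$ on $R_1$, and $y^\dagger_j=(1-\eta)x^*_j+\eta q_j$ elsewhere. If $R_1$ is large, leave $y^\dagger$ as it is and put $R_2=\emptyset$.

If $R_1$ is small, we adjust $y^\dagger$ to make it feasible. Let $F=f(q)+f(x^*)+\log n$. We have $f(x^*)=O(\log n)$ by (2.6a) and Corollary 3.3. Also $|q-x^*|=O(\log n)$ because $R_1$ is small. So $F=O(\log n)$.

In the rest of (i), the constants depend only on $m$ and $\beta$. By (2.6a) and (4.1), $F^2=O(n\Gamma)$. Let $X$ consist of the items for which

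$$|q_j-x^*_j|\ge\tfrac12,\qquad\text{or}\qquad x^*_j\ne x^0_j,\qquad\text{or}\qquad h(q_j)>H(q)/F .$$

Then $X$ contains $R_1$ and has at most $4F$ elements. Apply Lemma 2.3 with $\alpha_j=1-\omega_j(y^\dagger)$ and $v=W(x^*-y^\dagger)$, noting that $\|v\|\le\eta F$. Increase each $\omega_j(y^\dagger)$ by $\lambda_j\alpha_j$, and let $R_2$ be the support of $\lambda$. Call the at most $m$ items with fractional $\lambda_j$ *partial*.

Now $Wy^\dagger=Wx^*$ and $c(y^\dagger)\le c(x^*)+O(\eta\Gamma)$. The set $R_2$ has at most $O(\eta F)+m$ elements. So for a sufficiently small $\eta=\eta(m,\beta)$, (2.2) and (4.1) give

$$\text{(4.3)}\qquad Wy^\dagger\le b,\qquad p\cdot y^\dagger\ge L,\qquad\sum_{j\in R_2}h(q_j)\le H(q)/2 .$$

*(ii) A polytope.* Let $R$ be the set of rare $j$ with $y^\dagger_j=1-\bar x_j$, so that $R_1\subseteq R\subseteq R_1\cup R_2$. For $(\xi,s)\in[0,1]^R\times[0,1]$ define $y=y(\xi,s)$ by

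$$y_j=q_j+\xi_j(y^\dagger_j-q_j)\quad(j\in R),\qquad y_j=q_j+s(y^\dagger_j-q_j)\quad(j\notin R).$$

Let $\Pi$ be the polytope cut from this box by the $m'$ constraints

$$Wy\le b,\qquad p\cdot y\ge L,\qquad\sum_{j\in R_1}\xi_j\le8m'\ell .$$

The origin, where $y=q$, is a vertex of $\Pi$.

At a vertex $v$, round each of the at most $m'$ fractional $\xi_j$ to 0 or 1, in a direction that does not increase $c(y)$. Let $\pi(v)$ be the resulting value of $y$, and let $S(v)$ be the set of $j\in R$ whose rounded $\xi_j$ is 1. For adjacent vertices these sets differ in at most $m'+1$ elements.

Outside $(S(v)\cap R_1)\cup R_2$, concavity gives $h(\pi_j(v))\ge\eta h(q_j)$. So by (4.2) and the choice of $R_2$,

$$H(\pi(v))\ge\eta\,(H(q)/2-\log n)\ge a_1\log n,$$

provided $a_3\ge2(a_1/\eta+1)$. Hence Lemma 3.2 applies to $y(v)$ and $\pi(v)$ at every vertex.

Also $|\pi(v)-\bar x|=O(\log n)$. By the Chernoff bound there is a constant $D_1$ such that a sample $Y$ from any $\pi(v)$ satisfies

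$$\text{(4.4)}\qquad |Y-\bar x|\le D_1\log n$$

with probability at least $1-n^{-a_2}/4$. If $R_1$ is small, we take $D_1$ so large that $x^*$ also satisfies (4.4). Call $z\in P$ *central* if $|z-\bar x|\le D_1\log n+k$.

*(iii) What recombination can imitate.* Let $z$ be central. Suppose that, for all but $O(1)$ exceptional $j$, the vector $\pi$ satisfies one of

$$\text{(4.5)}\qquad j\text{ is common};\qquad\pi_j=z_j\ne\bar x_j;\qquad|\pi_j-\bar x_j|\le\tilde q_j .$$

Let $Y$ be a possible outcome of $\pi$ satisfying (4.4). Let $Y'$ be $Y$ with its exceptional bits replaced by those of $z$. We claim that the probability of $Y'$ under $(z+q)/2$ is at least $n^{-O(1)}$ times the probability of $Y$ under $\pi$.

To see this, compare the two products term by term. There are $O(\log n)$ items that are exceptional, or common, or have $z_j\ne\bar x_j$, or have $Y_j\ne\bar x_j$. By (4.5), each of these gives a ratio of at least $\zeta/2$. Every other item gives a ratio of at least $1-\tilde q_j/2$, and these multiply to at least $e^{-V}$. This proves the claim.

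Each $Y'$ comes from only $O(1)$ outcomes $Y$. So suppose that a set of outcomes satisfying (4.4) has probability at least $n^{-a_2}/2$ under $\pi$, and that each is within distance $k$ of a useful solution. Then the child is useful with probability $n^{-O(1)}$. By our assumption, *there is no such set*.

*(iv) A walk on $\Pi$.* Say that a central $z$ *holds* the vertex $v$ if $z_j\ne\bar x_j$ for all but at most $k$ items of $S(v)$. The origin is held, since $S(0)=\emptyset$ and some member of $P$ has $|z-\bar x|\le V$. (We may assume $D_1\log n\ge V$.)

Suppose that $z$ holds $v$, and that $v'$ is equal or adjacent to $v$. Then $\pi(v')$ satisfies (4.5) with at most $k+m'+1+m$ exceptions. Indeed, all but $k+m'+1$ items of $S(v')$ satisfy the second condition. Every rare item outside $S(v')$ that is not partial satisfies the third.

Let $\mathcal B$ be any event of probability at most $n^{-a_2}/4$ for a sample from $\pi(v')$. By Lemma 3.2, with probability at least $n^{-a_2}/2$ the sample avoids $\mathcal B$, satisfies (4.4), and is within distance $k$ of a feasible solution of value at least $L+1/n$. By (iii) these solutions cannot all be useful. Therefore

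$$\text{(4.6)}\qquad\text{some possible outcome outside }\mathcal B\text{ satisfies (4.4) and is within distance }k\text{ of a member of }P .$$

That member is central and holds $v'$. Since the graph of $\Pi$ is connected, every vertex is held, and (4.6) is true at every vertex.

*(v) $R_1$ small.* By (4.3), the all-ones point, where $y=y^\dagger$, is a vertex of $\Pi$. A member $z$ holding it agrees with $x^*$ on all but $k$ items of $R_1$. So $\pi=x^*$ satisfies (4.5) with at most $k$ exceptions. The single outcome $x^*$ now contradicts (iii).

*(vi) $R_1$ large.* Choose $\ell$ disjoint blocks in $R_1$, each of size $r=\lfloor|R_1|/\ell\rfloor\ge8m'$, and put $\sigma=4m'/r\le\frac12$. Consider the point with all $\xi_j=\sigma$ and $s=\sigma/(1-\eta)$. It has $y=(1-\sigma)q+\sigma x^*$ and $\sum\xi_j\le8m'\ell$, so it lies in $\Pi$.

Within one block, vary $\xi$ while keeping $Wy$, $p\cdot y$ and $\sum\xi_j$ fixed. This defines a polytope by $m'$ equations, and on it the $\xi_j$ of the block sum to $4m'$. A vertex of this polytope equals 1 on a set $O$ of at least $3m'$ items. A second vertex, chosen to minimise $\sum_O\xi_j$, has this sum at most $|O|/2$. It has at most $|O|/3$ fractional components, so it vanishes at some item of $O$. Mark that item.

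Let $T$ be the set of the $\ell$ marked items. The two choices can be made independently in the different blocks. So every 0–1 pattern on $T$ occurs at a point of $\Pi$, and hence at a vertex. Thus every subset of $T$ equals $S(v)\cap T$ for some vertex $v$.

Apply (4.6), with $\mathcal B$ the event that $Y_j\ne\bar x_j$ for more than $\ell/10$ items of $T\setminus S(v)$. This event has probability at most $2^\ell\zeta^{\ell/10}\le2^{-\ell}\le n^{-a_2}/4$. We conclude that every subset of $T$ is within Hamming distance $\ell/10+k$ of $\{j\in T:z_j\ne\bar x_j\}$ for some $z\in P$. A ball of this radius contains at most $2^{2\ell/3}$ subsets. Hence $|P|\ge2^{\ell/3}>\mu$, a contradiction. ∎

## 5. Proof of Theorem 1.3.

Put $\gamma=\log^{10}n/n$ and $r=\lfloor\log n/(20\log\log n)\rfloor$. Call a feasible solution *near-optimal* if its value is at least $v_{\rm LP}-\gamma$.

**LEMMA 5.1.** *With probability $1-o(1)$, any two distinct near-optimal solutions differ in more than $r$ components.*

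**PROOF.** For a set $T$ of at most $r$ items, let $y^T,u^T$ be optimal primal and dual solutions of LP with these items deleted. Choose them as functions of the other items. The proof of (2.3) applies to all the $u^T$ at once. We first show that $\delta=|u-u^T|$ is at most $\gamma$ for every $T$, with probability $1-o(1)$.

Complementary slackness gives

$$\sum_j(y^0_j-y^T_j)\,(u-u^T)\cdot w_j\ge0 .$$

The terms with $j\in T$ total at most $r\delta$. Every other term is nonpositive, and it equals $-|(u-u^T)\cdot w_j|$ if $p_j$ lies strictly between $u\cdot w_j$ and $u^T\cdot w_j$.

Now $|(u-u^T)\cdot w|=\Omega(\delta)$ on a constant fraction of $[\beta/4,\beta/2]^m$. Consider the items with such a weight whose profit lies in the middle third between the two hyperplanes. By a Chernoff bound and a union over pairs from $\mathcal U$, with probability $1-o(1)$ there are $\Omega(n\delta)$ of these whenever $\delta>\gamma$. The displayed sum would then be negative. So $\delta\le\gamma$.

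Suppose that two near-optimal solutions differ exactly on $T$. By (2.2), each $j\in T$ has $c_j\le\gamma$, and so $|p_j-u^T\cdot w_j|\le2\gamma$. Also $|\sum_T\pm p_j|\le\gamma$ for some choice of signs.

Fix $T$ and the signs, condition on the other items, and expose the items of $T$ in turn. Each item but the last meets its condition with probability at most $4\gamma$. For the last, both $p_j$ and $u^T\cdot w_j$ are confined to intervals of length $O(\gamma)$, which has probability $O(\gamma^2)$ by (2.3). The total probability is at most $\sum_{s\le r}(8n\gamma)^s\,O(\gamma)=n^{-1/2+o(1)}$. ∎

By Lemma 2.2(a), near-optimal solutions differ only within a set of $O(\log^{10}n)$ items. So mutation takes one of them to another with probability at most

$$\text{(5.1)}\qquad\sum_{s>r}\big(O(\log^{10}n)/n\big)^s\le n^{-r/2}.$$

Let $\mathcal S$ be the set of at least $n^{\log n}$ solutions given by Corollary 3.3.

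For (i), start from $\mu$ members of $\mathcal S\setminus\{x^*\}$. A child that is not near-optimal is rejected or deleted at once. So the population changes with probability at most $n^{-r/2}$ in each iteration.

For (ii), suppose first that the temperature is at most $\log^5n/n$, and start in $\mathcal S\setminus\{x^*\}$. By (5.1), the chain moves with probability at most $n^{-r/2}+\exp(-\frac12\log^5n)$ in each step.

At a higher temperature $T$, the stationary distribution is proportional to $e^{p\cdot x/T}$. Every member of $\mathcal S$ then has at least half the mass of $x^*$, so $x^*$ has mass at most $2n^{-\log n}$. The stationary chain visits $x^*$ within $t$ steps with probability at most $2(t+1)n^{-\log n}$. Hence some initial state has expected hitting time $\Omega(n^{\log n})$. ∎

## Appendix.

**PROOF OF LEMMA 2.1.** We use a standard device from Fourier-analytic packing bounds: a nonnegative function of compact support whose transform is nonpositive outside a ball. In this proof $|\cdot|$ is the Euclidean norm.

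Let $g(\theta)=\max(0,1-|\theta|^2)^3$ on $R^d$. Inside the unit ball,

$$\Delta g=24|\theta|^2(1-|\theta|^2)-6d(1-|\theta|^2)^2 .$$

This is negative only where $1-|\theta|^2>4/(d+4)$. So $\Delta g\ge-\alpha g$ with $\alpha=3d(d+4)/2$.

The convolution $F=(2\alpha g+\Delta g)*g$ is therefore nonnegative. It is bounded, vanishes for $|\theta|>2$, and is at least some $c_1>0$ for $|\theta|\le1$. Its transform is

$$\hat F(x)=\int F(\theta)e^{i\theta\cdot x}d\theta=(2\alpha-|x|^2)\,\hat g(x)^2 .$$

This is real and bounded above, and it is nonpositive for $|x|^2\ge2\alpha$.

Let $S=\sum Z_j$, let $r>0$ be a small constant, and put $v(\theta)=\operatorname{Var}(r\theta\cdot S)$. For $|\theta|\le2$, Taylor expansion of each factor gives

$$Ee^{ir\theta\cdot S}=\exp\big(-v(\theta)/2+O(rv(\theta))\big)=e^{-v(\theta)/2}+O\big(re^{-v(\theta)/8}\big),$$

with constants depending only on $d$. Since $v$ is a quadratic form, $\int_{|\theta|\le2}e^{-v/8}=2^d\int_{|\theta|\le1}e^{-v/2}$. So, for $r$ small enough,

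$$E\hat F(rS)=\int F(\theta)\,Ee^{ir\theta\cdot S}d\theta\ \ge\ \frac{c_1}2\int_{|\theta|\le1}e^{-v(\theta)/2}d\theta=\Omega(\ell^{-d/2}).$$

The last step uses $v(\theta)=O(\ell|\theta|^2)$. The left side is $O(\Pr(|S|\le\sqrt{2\alpha}/r))$, and the lemma follows. ∎

## References

[1] Bäck, T. (1996). *Evolutionary Algorithms in Theory and Practice*. Oxford University Press, New York.

[2] Beck, J. (1983). On a Geometric Problem of Erdős, Sárközy, and Szemerédi Concerning Vector Sums. *European J. Combin.* 4 1–10.

[3] Beier, R. and Vöcking, B. (2006). Typical Properties of Winners and Losers in Discrete Optimization. *SIAM J. Comput.* 35 855–881.

[4] Borst, S., Dadush, D., Huiberts, S. and Tiwari, S. (2020). On the Integrality Gap of Binary Integer Programs with Gaussian Data. arXiv:2012.08346.

[5] Borst, S., Dadush, D. and Mikulincer, D. (2022). Integrality Gaps for Random Integer Programs via Discrepancy. arXiv:2203.11863.

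[6] Chu, P. C. and Beasley, J. E. (1998). A Genetic Algorithm for the Multidimensional Knapsack Problem. *J. Heuristics* 4 63–86.

[7] Dey, S. S., Dubey, Y. and Molinaro, M. (2020). Branch-and-Bound Solves Random Binary IPs in Polytime. arXiv:2007.15192.

[8] Doerr, B., Happ, E. and Klein, C. (2012). Crossover Can Provably Be Useful in Evolutionary Computation. *Theoret. Comput. Sci.* 425 17–33.

[9] Dyer, M. E. and Frieze, A. M. (1989). Probabilistic Analysis of the Multidimensional Knapsack Problem. *Math. Oper. Res.* 14 162–176.

[10] Goldberg, A. and Marchetti-Spaccamela, A. (1984). On Finding the Exact Solution of a Zero-One Knapsack Problem. *Proc. 16th ACM Sympos. Theory of Computing* 359–368.

[11] Hoeffding, W. (1963). Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58 13–30.

[12] Jansen, T. and Wegener, I. (2002). The Analysis of Evolutionary Algorithms: A Proof That Crossover Really Can Help. *Algorithmica* 34 47–66.

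[13] Lueker, G. S. (1982). On the Average Difference Between the Solutions to Linear and Integer Knapsack Problems. In *Applied Probability–Computer Science: The Interface*, Vol. I. Birkhäuser, Boston, 489–504.

[14] Nikfarjam, A., Do, A. V. and Neumann, F. (2022). Analysis of Quality Diversity Algorithms for the Knapsack Problem. *Proc. Parallel Problem Solving from Nature XVII*.

[15] Raghavan, P. and Thompson, C. D. (1987). Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. *Combinatorica* 7 365–374.

[16] Sudholt, D. (2005). Crossover Is Provably Essential for the Ising Model on Trees. *Proc. Genetic and Evolutionary Computation Conference*.

[17] Sutton, A. M. (2021). Fixed-Parameter Tractability of Crossover: Steady-State GAs on the Closest String Problem. *Algorithmica* 83 1138–1163.

[18] Witt, C. (2005). Worst-Case and Average-Case Approximations by Simple Randomized Search Heuristics. *Proc. 22nd Sympos. Theoretical Aspects of Computer Science* 44–56.
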